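\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}
\newcommand{\EE}{{\mathbb E}}
\newcommand{\PP}{{\mathbb P}}
\newcommand{\DD}{{\mathbb D}}
\newcommand{\cH}{{\mathcal H}}
\newcommand{\eps}{\varepsilon}
\newcommand{\hA}{\widehat A}
\newcommand{\hB}{\widehat B}
\newcommand{\de}{\mathop{}\!\mathrm{d}}
\newcommand{\Span}{\operatorname{span}}
\newcommand{\tr}{\operatorname{tr}}
\renewcommand{\Re}{\operatorname{Re}}

\begin{document}
\title[Optimal Probability Error Bounds]{Optimal Probability Error Bounds for Projections on Random Points in Reproducing Kernel Hilbert Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $\cH$ be a separable reproducing kernel Hilbert space with kernel $K$, and let $\pi^n_x$ be the projection onto $\Span\{K_{x_i}\}_{i=1}^n$, where the points are drawn independently from a probability measure $P$. Ayd\i n and Gheondea obtained a Chebyshev type bound for $\|f-\pi^n_xf\|$ in terms of an integral operator $L_{P,K}$. We determine the best bound that can be given in terms of $f$ and $T=L_{P,K}L_{P,K}^*$. Every moment of the squared error is bounded by an explicit expression in the eigenvalues of $T$ and the coefficients of $f$, with no assumption on the decay of the eigenvalues, on the eigenfunctions, or on $f$. When $\|T\|\le 1/2$, the bound is attained by a kernel with the same spectral data, up to absolute constant factors in the error and in the sample size. The resulting probability bounds are exponential, contain no logarithm of $n$ and, under a doubling condition on the spectrum, have the optimal order at each confidence level. For $f$ in the range of $L_{P,K}$ we deduce that $\|f-\pi^n_xf\|=o(n^{-1/2})$ with probability $1$, and that $\sup_n\sqrt n\,\|f-\pi^n_xf\|$ is sub-Gaussian. Polynomially decaying spectra and the Hardy space are treated as examples.
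\end{abstract}
\maketitle

\section{Introduction}

The distance from a function $f$ in a reproducing kernel Hilbert space (RKHS) $\cH$ to the span of $K_{x_1},\ldots,K_{x_n}$ is the error of minimum norm interpolation of $f$. It is also the worst case error of the best quadrature rule for the functional $\langle\cdot,f\rangle$ on these nodes. This article concerns the distribution of this distance when the nodes are sampled independently from a probability measure $P$.

We begin with the known estimates. Let $\de P_K(x)=K(x,x)\de P(x)$, and let $\cH_P$ be the range of the operator
\[
L^2(X;P_K)\ni\lambda\mapsto L_{P,K}\lambda=\int_X\lambda(x)K_x\de P(x)\in\cH .
\]
The main theorem of A.D.~Ayd\i n and A.~Gheondea \cite[Theorem 3.5]{AG} gives
\begin{equation}\label{e:AG}
\PP\bigl(\|f-\pi^n_xf\|\ge\delta\bigr)\le\frac1{\delta^2}\Bigl(\|f-L_{P,K}\lambda\|^2+\frac{\|\lambda\|^2-\|L_{P,K}\lambda\|^2}{n}\Bigr),
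\end{equation}
from which they derive almost certain convergence, without a rate, when $\cH_P$ is dense. They prove \eqref{e:AG} with the average $\frac1n\sum_i\lambda(x_i)K_{x_i}$ in place of $\pi^n_xf$. The quantity in parentheses is exactly the mean square error of this average, so a better order can only come from better coefficients.

Put $T=L_{P,K}L_{P,K}^*$. A theorem of A.~Rudi, G.D.~Canas, and L.~Rosasco \cite[Theorem 3.1]{RCR} shows that, for $f$ in the range of $T^r$ with $r\le1/2$, the squared error is $O((n^{-1}\log(n/\eta))^{2r})$ with probability $1-\eta$. For the kernel mean embedding of $P$, rates faster than that of Monte Carlo, with logarithmic factors, were obtained from eigenvalue decay by A.~Chatalic, N.~Schreuder, E.~De~Vito, and L.~Rosasco \cite{CSDR} and, for positive weights, by S.~Hayakawa \cite{Hay}. Other results use more than the spectrum. F.~Bach \cite{Bach} and J.~Long, X.~Peng, and L.~Wu \cite{LPW} control the maximal leverage score, by symmetry or by changing the sampling measure. R.~Berthier, F.~Bach, and P.~Gaillard \cite{BBG} assume additional regularity of the functions $K_x$.

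Our aim is to find out how much $T$ and $f$ alone say about the error. Assume for the moment that $\cH_P$ is dense. Let $(e_j)_j$ be an orthonormal basis of $\cH$ with $Te_j=\mu_je_j$, and let $f_j=\langle f,e_j\rangle$. For $\eps>0$, let $\tau(\eps)$ be the sum and $\sigma(\eps)$ the largest of the eigenvalues $\mu_j\le\eps$, both being $0$ if there are none. Define
\begin{equation}\label{e:AB}
\begin{split}
A(\eps)&=\sum_{\mu_j\le\eps}|f_j|^2+\eps\sum_{\mu_j>\eps}\frac{\min\{\mu_j,\tau(\eps)\}}{\mu_j^2}|f_j|^2,\\
B(\eps)&=\sum_{\mu_j\le\eps}|f_j|^2+\eps\sum_{\mu_j>\eps}\frac{\sigma(\eps)}{\mu_j^2}|f_j|^2,\\
\hA(s)&=\sup_{\eps>0}e^{-s\eps}A(\eps),\qquad \hB(s)=\sup_{\eps>0}e^{-s\eps}B(\eps).
\end{split}
\end{equation}
Theorem~\ref{t:upper} states that, with absolute constants and for all $n,q\ge1$,
\begin{equation}\label{e:main}
\bigl(\EE\|f-\pi^n_xf\|^{2q}\bigr)^{1/q}\le C\bigl(\hA(cn)+\hB(cn/q)\bigr).
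\end{equation}
Theorem~\ref{t:lower} states that, for every $T$ with $\|T\|\le1/2$ and all $f$, $n$, and $q$, the reverse inequality holds, with other absolute constants, for some kernel and measure with the same spectral data. For $1/2<\|T\|<1$ one constant depends on $\|T\|$.

These results go beyond the earlier ones in three respects. Firstly, they are optimal for each spectrum and each function, and not only for a class defined by a rate of decay; we know of no earlier result of this kind for this problem. Secondly, no logarithm of $n$ occurs, and the confidence level $1-e^{-q}$ enters only through the smaller function $B$. For instance, if $\mu_j\asymp j^{-\alpha}$ and $f$ is in the range of $T$, the squared error at this level is $O(n^{-2+1/\alpha}+q^2n^{-2})$, and neither term can be improved, whereas \eqref{e:AG} gives $e^q/n$ and \cite{RCR} gives $(q+\log n)/n$. Thirdly, almost certain convergence acquires a rate, with a bound valid for all $n$ at once and free of the iterated logarithm, see Theorem~\ref{t:as}.

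Optimality refers to the worst kernel with the given spectral data. A particular kernel may do much better, as the last example of Section~\ref{s:ex} shows.

\section{Notation and Preliminary Results}

\subsection{The Operator $T$}
Throughout, $(X;\Sigma;P)$ is a probability space and $\cH$ is a separable real or complex RKHS on $X$ with measurable kernel $K$. The points $x_1,x_2,\ldots$ are independent with law $P$, and $\PP$ and $\EE$ refer to their joint law. For a scalar random variable, $\|Z\|_q=(\EE|Z|^q)^{1/q}$, where $q\ge1$ is real. The letters $c$ and $C$ denote positive absolute constants, which may change from line to line. We write $g\otimes g$ for the operator $\langle\cdot,g\rangle g$, and
\[
Q_n=I-\pi^n_x,\qquad Q_0=I,\qquad D_n(f)=\|Q_nf\|^2 .
\]
The projections $Q_n$ decrease with $n$, and the Gram--Schmidt procedure shows that $Q_nf$ is measurable.

Let $u(x)=K_x/\|K_x\|$, with $u(x)=0$ if $K_x=0$, and let $u_i=u(x_i)$. Since $(L_{P,K}^*g)(x)=g(x)/K(x,x)$ almost everywhere with respect to $P_K$, we have
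\[
T=\EE\,u\otimes u,\qquad \tr T\le1 .
\]
If $f=f'+f''$ with $f'\in\overline{\cH_P}$ and $f''\in\cH_P^\perp=\ker T$, then almost certainly all $u_i$ lie in $\overline{\cH_P}$ and $D_n(f)=D_n(f')+\|f''\|^2$. There is therefore no loss in assuming, as we do from now on, that $\cH_P$ is dense. Then all $\mu_j$ are positive and $\cH_P$ is the range of $T^{1/2}$, with norm
\[
\|g\|_P^2=\sum_j|g_j|^2/\mu_j=\min\{\|\lambda\|^2\mid L_{P,K}\lambda=g\}.
\]
Equivalently, $\|g\|_P^2$ is the least $a$ such that $|\langle g,h\rangle|^2\le a\langle Th,h\rangle$ for all $h$.

We denote by $\Pi_\eps$ the spectral projection of $T$ corresponding to $[0,\eps]$, and by $R_\eps$ the finite rank operator $T^{-1}(I-\Pi_\eps)$. For $v\in\cH$, the random vector $\langle v,u\rangle u$ has mean $Tv$, and its second moment satisfies
\begin{equation}\label{e:Sv}
S_v:=\EE\,|\langle v,u\rangle|^2u\otimes u\le\|v\|^2T,\qquad \tr S_v=\langle Tv,v\rangle .
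\end{equation}
The functions in \eqref{e:AB} are nondecreasing, and
\begin{equation}\label{e:crude}
B(\eps)\le A(\eps)\le\sum_j\min\{1,\eps/\mu_j\}|f_j|^2 .
\end{equation}

\subsection{Two Concentration Inequalities}
The first lemma is a version, for samples of fixed size, of the bicriterion concentration inequality of N.~Alon et al.\ \cite{Alon}. We include a proof of the form that we need.

\begin{lemma}\label{l:double}
Let $\theta>0$ and let $Y$ be a real, measurable, symmetric function of finite sequences in $X$, such that appending a point decreases $Y$ by an amount in $[0,\theta]$. Put $Y_n=Y(x_1,\ldots,x_n)$. Then
\[
\EE\exp(Y_{2n}/\theta)\le\exp(\EE Y_n/\theta).
\]
\end{lemma}

\begin{proof}
We may take $\theta=1$. Let $g,g'$ be independent copies of a centred random variable with values in an interval of length $1$, and let $M=\min\{g,g'\}$. Then $\EE M=-\frac12\EE|g-g'|\le-\EE g^2$. Using $e^M\le1+M+M^2/2$ for $M\le0$ and $e^M\le1+M+M^2$ for $0\le M\le1$, we get in both cases $e^M\le1+M+(g^2+g'^2)/2$. Hence $\EE e^M\le1$.

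For $0\le k\le n$, let $V_k$ be the mean of $Y(x_1,\ldots,x_{2k},y_{k+1},\ldots,y_n)$ over independent points $y_i$ with law $P$. Given $x_1,\ldots,x_{2k}$, with $k<n$, let $G(x)$ be the same mean with $y_{k+1}=x$ held fixed. Then $G$ has mean $V_k$ and takes values in an interval of length $1$, and $V_{k+1}\le\min\{G(x_{2k+1}),G(x_{2k+2})\}$. By the first paragraph, $\EE e^{V_{k+1}}\le\EE e^{V_k}$. Finally, $V_0=\EE Y_n$ and $V_n=Y_{2n}$.
\end{proof}

The second lemma has the form of the bounds for robust mean estimation of G.~Lugosi and S.~Mendelson \cite{LM}, and the truncation argument comes from that subject.

\begin{lemma}\label{l:span}
Let $\xi\colon X\to\cH$ be square integrable, let $S=\EE\,\xi\otimes\xi$, and let $Z$ be the distance from $\EE\xi$ to $\Span\{\xi(x_i)\}_{i=1}^{2n}$. Then
\[
\|Z^2\|_q\le\frac{8\tr S+2q\|S\|}{n},\qquad q\ge1 .
\]
\end{lemma}

\begin{proof}
Assume $S\ne0$. For $\theta>0$ let $\psi(y)=\min\{y_+,\theta\}$, so that $y\le\psi(y)+y^2/(4\theta)$ for all real $y$. Define
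\[
Y_k=\sup_{\|h\|\le1}\Bigl(\EE\psi(\Re\langle\xi,h\rangle)-\frac1n\sum_{i=1}^k\psi(\Re\langle\xi(x_i),h\rangle)\Bigr).
\]
Since $Z$ is the supremum of $\Re\langle\EE\xi,h\rangle$ over those $h$ in the unit ball that are orthogonal to $\xi(x_1),\ldots,\xi(x_{2n})$, we have $Z\le Y_{2n}+\|S\|/(4\theta)$. Let $\rho_i$ be independent random signs. Symmetrization, followed by the contraction principle, which removes the $1$-Lipschitz function $\psi$ from the expected supremum of a Rademacher sum \cite[Lemma 11.4 and Theorem 11.6]{BLM}, gives
\[
\EE Y_n\le\frac2n\EE\Bigl\|\sum_{i=1}^n\rho_i\xi(x_i)\Bigr\|\le2\sqrt{\tr S/n}.
\]
By Lemma~\ref{l:double}, $Y_{2n}\le\EE Y_n+t\theta/n$ with probability at least $1-e^{-t}$. For the best $\theta$ this yields $Z\le2\sqrt{\tr S/n}+\sqrt{t\|S\|/n}$. Thus $Z^2$ is stochastically dominated by $(8\tr S+2\zeta\|S\|)/n$, where $\zeta$ is a standard exponential variable, and $\|\zeta\|_q\le q$.
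\end{proof}

\section{Main Results}

\subsection{An Explicit Exponential Bound}
If only the norm $\|f\|_P$ is known, there is a short answer with explicit constants. The one-step estimate in its proof is familiar from greedy approximation \cite{DT} and randomly pivoted Cholesky quadrature \cite{EM}.

\begin{proposition}\label{p:explicit}
If $f\in\cH_P$ and $0<\delta\le\|f\|_P$, then
\[
\PP\bigl(\|f-\pi^n_xf\|\ge\delta\bigr)\le e\bigl(1-\delta^2/\|f\|_P^2\bigr)^n .
\]
Apart from the factor $e$, this is best possible for all $n$ and $\delta/\|f\|_P$.
\end{proposition}

\begin{proof}
Let $\|f\|_P=1$, $p=\delta^2$, and $D_n=D_n(f)$. We have $D_n-D_{n+1}\ge|\langle Q_nf,u_{n+1}\rangle|^2$. Given $x_1,\ldots,x_n$, the mean of the right hand side is
\[
\langle TQ_nf,Q_nf\rangle\ge|\langle f,Q_nf\rangle|^2=D_n^2 .
\]
Let $\phi(y)=e^{1-p/y}$ for $y\ge p$ and $\phi(y)=0$ for $0\le y<p$. Replacing $\phi$ by $y/p$ on $[0,p)$ gives an increasing, concave, differentiable majorant. If $D_n\ge p$, its tangent at $D_n$ shows that the conditional mean of $\phi(D_{n+1})$ is at most
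\[
\phi(D_n)-\frac{p\,\phi(D_n)}{D_n^2}D_n^2=(1-p)\phi(D_n).
\]
If $D_n<p$, then $\phi(D_{n+1})=0$. Hence $\PP(D_n\ge p)\le\EE\phi(D_n)\le e(1-p)^n$.

For the last assertion take $X=\{1,2\}$, $K$ the identity matrix, $P(\{1\})=p$, and $f=\sqrt pK_1$. The probability is then $(1-p)^n$.
\end{proof}

\subsection{Residuals of Positive Operators}
By Lemma~\ref{l:span}, the error for a function $Tv$ is governed by the trace and the norm of $QS_vQ$, where $Q$ comes from an earlier part of the sample. We first estimate the mean of the trace. The repeated correction of a residual with fresh points is in the spirit of the golfing scheme of D.~Gross \cite{Gross}; the difficulty here is to pass through all scales of the spectrum with only $O(n)$ points.

\begin{proposition}\label{p:trace}
For all $v\in\cH$ and $n\ge1$,
\[
\EE\tr(Q_{103n}S_v)\le C\,\Gamma_n(v),\qquad \Gamma_n(v):=\sum_{k\ge1}e^{-k}\sum_j\min\{\mu_j,\tau(k/n)\}|v_j|^2 .
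\]
\end{proposition}

\begin{proof}
For $b\ge0$ define
\[
F_N(b)=\sup\{\EE\tr(Q_NS)\mid 0\le S\le T,\ \tr S\le b\}.
\]

\emph{Step 1.} We show that, for $\eps>0$ and $m\ge1$,
\begin{equation}\label{e:rec}
F_{N+m}(b)\le F_N(\min\{b,\tau(\eps)\})+\frac{F_N(b)}{m\eps}.
\end{equation}
Write an admissible $S$ as $\sum_lg^l\otimes g^l$ and put $v^l=R_\eps g^l$, so that $g^l=\Pi_\eps g^l+Tv^l$. The vector
\[
r^l=Tv^l-\frac1m\sum_{i=N+1}^{N+m}\langle v^l,u_i\rangle u_i
\]
is centred and independent of $Q_N$, and $\EE\,r^l\otimes r^l\le S_{v^l}/m$. Moreover $\|Q_{N+m}g^l\|\le\|Q_N(\Pi_\eps g^l+r^l)\|$. Squaring, taking means and summing, we get
\[
\EE\tr(Q_{N+m}S)\le\EE\tr(Q_N\Pi_\eps S\Pi_\eps)+\frac1m\EE\tr(Q_NS'),
\]
where $S'=\sum_lS_{v^l}=\EE\,\langle R_\eps SR_\eps u,u\rangle u\otimes u$. Now $\Pi_\eps S\Pi_\eps\le T$ has trace at most $\min\{b,\tau(\eps)\}$. Since $R_\eps SR_\eps\le R_\eps\le I/\eps$, we have $\eps S'\le T$, and $\tr S'=\sum_l\langle R_\eps g^l,g^l\rangle\le b/\eps$. This proves \eqref{e:rec}.

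\emph{Step 2.} We show that
\begin{equation}\label{e:F}
F_{103n}(b)\le Cy,\qquad y:=\sup_{\eps>0}e^{-n\eps}\min\{b,\tau(\eps)\}.
\end{equation}
We may assume $y>0$. Let $k_*\ge0$ be the least integer with $2^{k_*}\ge n$. For $0\le k\le k_*$ and real $s\ge0$ put
\[
z_k(s)=y^{-1}F_{\lfloor sn\rfloor}\bigl(\min\{b,\tau(2^k/n)\}\bigr).
\]
These functions are nonincreasing, $z_k\le\exp(2^k)$, and $yz_{k_*}(s)=F_{\lfloor sn\rfloor}(b)$. For $1\le k\le k_*$ and $a\ge1$, apply \eqref{e:rec} with $\eps=2^{k-1}/n<1$ and $m=\lceil a/\eps\rceil\le4an2^{-k}$, to obtain
\begin{equation}\label{e:z}
z_k(s+4a2^{-k})\le z_{k-1}(s)+z_k(s)/a .
\end{equation}

We first use \eqref{e:z} on all scales simultaneously, and claim that
\[
z_k(s)\le e\,2^k\exp\bigl(2^k(1-s/64)\bigr),\qquad 0\le s\le64 .
\]
If $k=0$ or $s<2^{4-k}$, this follows from $z_k\le\exp(2^k)$. The other cases follow from \eqref{e:z} with $a=4$, by induction on $k$ and on $\lfloor2^{k-4}s\rfloor$, because $(\frac12+\frac14)e^{1/4}<1$. In particular, $z_k(64)\le e\,2^k$.

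We next use \eqref{e:z} on one scale at a time. Let $s_0=64$ and $s_k=s_{k-1}+16\cdot2^{-k/2}$, so that $s_k<103$. Four applications of \eqref{e:z} with $a=2^{k/2}$ give
\[
z_k(s_k)\le\frac{z_{k-1}(s_{k-1})}{1-2^{-k/2}}+e\,2^{-k}.
\]
Hence $z_{k_*}(103)\le2e\prod_{k\ge1}(1-2^{-k/2})^{-1}<\infty$, which is \eqref{e:F}.

\emph{Step 3.} Let $\Omega_s=\{x\mid|\langle v,u(x)\rangle|^2>s\}$. The operator $\int_{\Omega_s}u\otimes u\de P$ is at most $T$ and has trace at most $P(\Omega_s)$, and its integral over $s>0$ is $S_v$. By \eqref{e:F},
\[
\EE\tr(Q_{103n}S_v)\le C\sum_{k\ge1}e^{1-k}\int_0^\infty\min\{P(\Omega_s),\tau(k/n)\}\de s .
\]
For $t>0$ put $v''=\Pi_tv$ and $v'=v-v''$. Since $|\langle v,u\rangle|^2\le2\|v'\|^2+2|\langle v'',u\rangle|^2$, splitting the integral at $s=2\|v'\|^2$ gives
\[
\int_0^\infty\min\{P(\Omega_s),t\}\de s\le2t\|v'\|^2+2\langle Tv'',v''\rangle=2\sum_j\min\{\mu_j,t\}|v_j|^2 .\qedhere
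\]
\end{proof}

For a fixed $q\ge1$, the passage from means to moments involves the quantity
\[
\Delta_N=\sup\{\|D_N(g)\|_q\mid \|g\|_P\le1\}.
\]

\begin{lemma}\label{l:moments}
Let $0\le S\le aT$, let $m,N\ge1$, and let $Q=Q_{2m+8N}$. Then
\[
\bigl\|\tr(QSQ)+q\|QSQ\|\bigr\|_q\le2e\bigl(\EE\tr(Q_mS)+4qa\Delta_N\bigr).
\]
\end{lemma}

\begin{proof}
Put $\theta=q^{-1}\EE\tr(Q_mS)$, which we may assume positive, and $M_k=S^{1/2}Q_kS^{1/2}$. Let $Y_k$ be the sum of the eigenvalues of $M_k$, each truncated at $\theta$. Appending a point subtracts from $M_k$ a positive operator of rank at most one, so by interlacing it decreases $Y_k$ by an amount in $[0,\theta]$. By Lemma~\ref{l:double}, $\nu=Y_{2m}/\theta$ satisfies $\EE e^\nu\le e^q$.

Let $W$ be the spectral projection of $M_{2m}$ corresponding to $(\theta,\infty)$. Its rank is at most $\nu$. The operator $M=M_{2m+8N}\le M_{2m}$ has the same trace and norm as $QSQ$, and $(I-W)M(I-W)$ has trace at most $\theta\nu$ and norm at most $\theta$. The norm of a positive operator is at most the sum of the norms of its two diagonal blocks. Hence, with $Z=\|WMW\|$,
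\[
\tr M+q\|M\|\le(\nu+q)(Z+\theta).
\]

Condition on $x_1,\ldots,x_{2m}$, and write $\EE'$ for the conditional mean. The unit sphere of the range of $W$ has real dimension less than $2\nu$, so it has a $\frac12$-net with at most $25^\nu$ elements $w$, and $Z\le4\max_w\|QS^{1/2}w\|^2$. From $S\le aT$ we get $\|S^{1/2}w\|_P^2\le a$. Divide the last $8N$ points into eight independent blocks. Since $\|QS^{1/2}w\|$ is at most the error obtained from any one block, $\EE'\|QS^{1/2}w\|^{16q}\le(a\Delta_N)^{8q}$. Thus $\EE'Z^{8q}\le25^\nu(4a\Delta_N)^{8q}$ and, as $25^{1/8}<e^{1/2}$,
\[
\EE'(Z+\theta)^q\le e^{\nu/2}(4a\Delta_N+\theta)^q .
\]
We conclude by using $(\nu+q)^q\le(2q)^qe^{\nu/2}$ and $\EE e^\nu\le e^q$.
\end{proof}

Proposition~\ref{p:explicit} implies $\Delta_n\le Cq/n$. When the spectrum has a gap around $q/n$, we need a finer estimate.

\begin{lemma}\label{l:gap}
Let $\eps=q/n<\|T\|$ and let $\mu$ be the least eigenvalue of $T$ greater than $\eps$. Then
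\[
\Delta_{246n}\le C\Bigl(\sigma(\eps)+\eps e^{-\mu/\eps}+\frac{\min\{\mu,\tau(1/n)\}}q\Bigr).
\]
\end{lemma}

\begin{proof}
Write $\Pi,\sigma,\tau$ for $\Pi_\eps,\sigma(\eps),\tau(\eps)$, and put
\[
\Lambda_N=\sup\{\|D_N(g)\|_q\mid\Pi g=0,\ \|g\|\le1\},\qquad \vartheta=\frac\sigma\mu+\frac{\min\{\mu,\tau\}}{q\mu}.
\]
With $M=\Lambda_N^{1/2}(I-\Pi)+\Pi$, we have $\|D_N(r)\|_q\le2\|Mr\|^2$ for every $r\in\cH$.

Let $\Pi g=0$ and $v=R_\eps g$. Apply Lemma~\ref{l:span} to $\xi=\langle v,u\rangle Mu$ and the points $x_{N+1},\ldots,x_{N+2m}$. The distance there is $Z=\|Mr\|$, where $g-r$ is a linear combination of $u_{N+1},\ldots,u_{N+2m}$. As $D_{N+2m}(g)\le D_N(r)$, conditioning on these points gives $\|D_{N+2m}(g)\|_q\le2\|Z^2\|_q$. By \eqref{e:Sv}, $\tr S_v=\|g\|_P^2$ and $S_v\le\|g\|_P^2T/\mu$, hence
\begin{align*}
\tr(MS_vM)&\le\|g\|_P^2\bigl(\Lambda_N+\min\{1,\tau/\mu\}\bigr),\\
\|MS_vM\|=\|S_v^{1/2}M^2S_v^{1/2}\|&\le\|g\|_P^2\bigl(\Lambda_N+\sigma/\mu\bigr).
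\end{align*}
Consequently,
\begin{equation}\label{e:gaprec}
\|D_{N+2m}(g)\|_q\le\frac{20q}m\|g\|_P^2(\Lambda_N+\vartheta),\qquad \Pi g=0 .
\end{equation}

Take $m=\lceil60q/\mu\rceil\le61q/\mu$. Since $\|g\|_P^2\le\|g\|^2/\mu$, we get $\Lambda_{N+2m}\le(\Lambda_N+\vartheta)/3$. Starting from $\Lambda_0=1$ and iterating $\lceil\mu/\eps\rceil\le2\mu/\eps$ times, we find $\Lambda_{244n}\le e^{-\mu/\eps}+\vartheta/2$.

Now let $g$ be any vector with $\|g\|_P\le1$. Then $\|\Pi g\|^2\le\sigma$, and \eqref{e:gaprec}, applied to $g-\Pi g$ with $N=244n$ and $m=n$, yields
\[
\Delta_{246n}\le C\Bigl(\sigma+\eps e^{-\mu/\eps}+\frac{\min\{\mu,\tau\}}{n\mu}\Bigr).
\]
If $\sigma\ge1/n$, the last term is at most $\sigma$. Otherwise $\tau=\tau(1/n)$, and we use $n\mu>q$.
\end{proof}

\subsection{Probability Error Bounds for Projections}
We can now prove the upper estimate.

\begin{theorem}[Upper Bound]\label{t:upper}
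There are absolute constants $c,C>0$ such that, for all $f\in\cH$, $n\ge1$, and $q\ge1$,
\[
\|D_n(f)\|_q\le C\bigl(\hA(cn)+\hB(cn/q)\bigr),
\]
and hence
\[
\PP\Bigl(\|f-\pi^n_xf\|^2>eC\bigl(\hA(cn)+\hB(cn/q)\bigr)\Bigr)\le e^{-q}.
\]
\end{theorem}

\begin{proof}
The second inequality follows from the first by Markov's inequality. For the first, with $c=10^{-4}$, it suffices to prove
\begin{equation}\label{e:goal}
\|D_{2176n}(f)\|_q\le C\bigl(\hA(n/2)+\hB(n/q)\bigr),\qquad n\ge1 .
\end{equation}
Indeed, $D_n(f)$, $\hA$, and $\hB$ are nonincreasing, and for $n<2176$ we have $\|f\|^2=A(1)\le e\hA(cn)$.

Let $\eps=q/n$ and $v=R_\eps f$, so that $f=\Pi_\eps f+Tv$. As $\|\Pi_\eps f\|^2\le B(\eps)\le e\hB(n/q)$, only $Tv$ remains to be considered, and we may assume $v\neq0$. Let $\mu$ be as in Lemma~\ref{l:gap} and let $Q=Q_{2174n}$. Conditionally on the first $2174n$ points, apply Lemma~\ref{l:span} to $\xi=\langle v,u\rangle Qu$ and the next $2n$ points. The distance there is at least $\|Q_{2176n}Tv\|$. Since $2174=2\cdot103+8\cdot246$, Lemma~\ref{l:moments}, Proposition~\ref{p:trace}, and Lemma~\ref{l:gap} give
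\begin{align*}
\|D_{2176n}(Tv)\|_q&\le\frac8n\bigl\|\tr(QS_vQ)+q\|QS_vQ\|\bigr\|_q\\
&\le\frac Cn\bigl(\Gamma_n(v)+q\|v\|^2\Delta_{246n}\bigr)\\
&\le C\Bigl(\frac{\Gamma_n(v)}n+\eps\sigma(\eps)\|v\|^2+\eps^2e^{-\mu/\eps}\|v\|^2\Bigr).
\end{align*}
In the last step we used $\min\{\mu,\tau(1/n)\}\|v\|^2\le e\Gamma_n(v)$.

The second term in parentheses is at most $B(\eps)$. Since $\sigma(\mu)=\mu$, we have $B(\mu)\ge\mu^2\|v\|^2$, so the third term is at most $e^{-n\mu/q}B(\mu)\le\hB(n/q)$. For the first term, observe that
\[
\frac1n\sum_{\mu_j>\eps}\frac{\min\{\mu_j,\tau(k/n)\}}{\mu_j^2}|f_j|^2\le A(k/n),\qquad k\ge1 .
\]
This is clear for the terms with $\mu_j>k/n$, and in the others the coefficient of $|f_j|^2$ is at most $1/(n\mu_j)\le1$. Therefore $\Gamma_n(v)/n\le\sum_ke^{-k}A(k/n)\le C\hA(n/2)$, which proves \eqref{e:goal}.
\end{proof}

If we take $q=1$ and keep only the crude estimate \eqref{e:crude}, the bound becomes a constant multiple of
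\[
\sum_j\frac{|f_j|^2}{1+n\mu_j}=\min_\lambda\Bigl(\|f-L_{P,K}\lambda\|^2+\frac{\|\lambda\|^2}n\Bigr).
\]
Thus Theorem~\ref{t:upper} contains \eqref{e:AG}, up to an absolute factor when $\|T\|\le1/2$.

\subsection{Optimality of the Bounds}
By a \emph{model} of $(T,f)$ we mean a probability measure $P'$, a kernel $K'$, and a function $f'\in\cH_{K'}$, such that some unitary operator $\cH\to\cH_{K'}$ carries $T$ to $L_{P',K'}L_{P',K'}^*$ and $f$ to $f'$. All models have the same functions $A$ and $B$, and we identify $f'$ with $f$.

Each orthonormal basis $(g_i)_i$ of $\cH$ produces a model. Take the set of indices as base space, and put
\[
P'(\{i\})=p_i:=\langle Tg_i,g_i\rangle,\quad u'(i)=p_i^{-1/2}T^{1/2}g_i,\quad K'(i,k)=\langle u'(k),u'(i)\rangle .
\]
If $\tr T<1$, add one point of mass $1-\tr T$ at which $u'=0$. The map $h\mapsto(\langle h,u'(i)\rangle)_i$ is unitary from $\cH$ onto $\cH_{K'}$, it takes $u'(i)$ to $K'_i$, and $\sum_ip_iu'(i)\otimes u'(i)=T$. Call an index \emph{missed} if it does not occur among the first $n$ sample points. If $h\ne0$ and $T^{1/2}h$ is a combination of vectors $g_i$ with $i$ missed, then $Q_nh=h$, hence
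\begin{equation}\label{e:dual}
D_n(g)\ge|\langle g,h\rangle|^2/\|h\|^2,\qquad g\in\cH .
\end{equation}
Below we prescribe finitely many of the $g_i$ and complete the basis arbitrarily.

\begin{theorem}[Lower Bound]\label{t:lower}
Suppose that $\|T\|<1$ and let $\kappa=1/(1-\|T\|)$. Let $f\in\cH$, $n\ge1$, $\eps>0$, and $\eta=e^{-4\kappa n\eps}$.
\begin{itemize}
\item[(i)] In some model, $\PP\bigl(D_n(f)\ge B(\eps)/2\bigr)\ge\eta^{1/2}$.
\item[(ii)] In some model, $\PP\bigl(D_n(f)\ge\eta^4A(\eps)/2560\bigr)\ge\eta/4$.
\end{itemize}
Consequently, for every $q\ge1$ there is a model in which
\[
\|D_n(f)\|_q\ge c\bigl(\hA(20\kappa n)+\hB(2\kappa n/q)\bigr).
\]
\end{theorem}

\begin{proof}
The last assertion follows from (i) and (ii) by optimizing over $\eps$ and choosing the better of the two models. Since $p_i\le\|T\|$, the index $i$ is missed with probability $(1-p_i)^n\ge e^{-\kappa np_i}$. Put $f_+=f-\Pi_\eps f$ and $A_0=\|\Pi_\eps f\|^2$, and write $A(\eps)=A_0+A_1$ and $B(\eps)=A_0+B_1$. If $A_0>0$, take $g_1$ proportional to $T^{1/2}\Pi_\eps f$. Then $p_1\le\eps$, and \eqref{e:dual} with $h=\Pi_\eps f$ shows that
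\begin{equation}\label{e:A0}
\PP(D_n(f)\ge A_0)\ge e^{-\kappa n\eps}.
\end{equation}

(i) By \eqref{e:A0} we may assume $B_1>A_0$. Let $w$ be a unit eigenvector for the eigenvalue $\sigma(\eps)$, with $\langle f,w\rangle\ge0$. Let $g$ be the normalization of $T^{-3/2}f_+$, let $t=\langle Tg,g\rangle>\eps$, and take
\[
g_1=\sqrt{1-\eps/t}\;w+\sqrt{\eps/t}\;g,\qquad h=T^{-1/2}g_1 .
\]
Then $p_1\le2\eps$, $\|h\|^2\le1/\sigma(\eps)$, and $\langle f,h\rangle\ge\sqrt\eps\,\|T^{-1}f_+\|$. So $D_n(f)\ge B_1$ whenever the index $1$ is missed.

(ii) Let $\gamma=\eta^4/512$. If $A_0\ge\gamma A_1/4$, then $A_0\ge\gamma A(\eps)/5$ and \eqref{e:A0} suffices. Otherwise it is enough to find a model in which
\begin{equation}\label{e:A1}
\PP(D_n(f_+)\ge\gamma A_1)\ge\eta/4,
\end{equation}
because on this event the triangle inequality gives $D_n(f)\ge\gamma A_1/4\ge\gamma A(\eps)/5$.

Write $\tau=\tau(\eps)$, which is positive. Let $g$ be the normalization of the vector $(\tau I+T)^{-1}T^{-1/2}f_+$, and put $\ell=\langle f_+,T^{-1/2}g\rangle$ and $\omega=1+\langle Tg,g\rangle/\tau$. Then $\|T^{-1/2}g\|^2\le1/\eps$ and
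\begin{equation}\label{e:ell}
\frac{\eps\ell^2}\omega=\eps\sum_{\mu_j>\eps}\frac{\tau|f_j|^2}{\mu_j(\tau+\mu_j)}\ge\frac{A_1}2 .
\end{equation}
Choose a finite set $J\subseteq\{i\mid\mu_i\le\eps\}$ with $\tau_J:=\sum_{i\in J}\mu_i\ge\tau/3$, such that either $\mu_i>\eps/\omega$ throughout $J$, or $\mu_i\le\eps/\omega$ throughout $J$. Given a unit vector $w=\sum_{i\in J}w_ie_i$ with $w_i>0$, and $\varphi\in[0,\pi/2]$, define
\[
z=(\cos\varphi-1)w+(\sin\varphi)g,\qquad g_i=e_i+w_iz,\quad i\in J .
\]
The $g_i$ are the images of the $e_i$ under a rotation in the plane of $w$ and $g$, hence they are orthonormal. From $\langle Te_i,z\rangle\le0$, $\langle Tw,w\rangle\le\tau$, and $1-\cos\varphi\le\sin\varphi$, we get
\begin{equation}\label{e:pi}
p_i\le\mu_i+\omega\tau w_i^2\sin^2\varphi .
\end{equation}
Let $J_0$ be the set of missed indices in $J$. For a nonzero $y=\sum_{i\in J_0}y_ie_i$ with real coefficients, \eqref{e:dual} applies to
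\[
h=T^{-1/2}\bigl(y+\langle y,w\rangle z\bigr),\qquad\text{and}\quad\langle f_+,h\rangle=\ell\langle y,w\rangle\sin\varphi .
\]
In both cases below $p_i\le4\eps$ for $i\in J$, so each such index is missed with probability at least $\eta$. A random variable with values in $[0,1]$ and mean at least $\eta$ is at least $\eta/2$ with probability at least $\eta/2$. Hence, for any weights $a_i\ge0$,
\begin{equation}\label{e:missed}
\PP\Bigl(\sum_{i\in J_0}a_i\ge\frac\eta2\sum_{i\in J}a_i\Bigr)\ge\frac\eta2 .
\end{equation}

\emph{Case 1: $\mu_i>\eps/\omega$ on $J$.} Take $w_i^2=1/|J|$ and $\sin^2\varphi=|J|\eps/(\omega\tau)$, which is less than $1$. By \eqref{e:pi}, $p_i\le2\eps$. Let $y_i=\mu_i$ for $i\in J_0$, and $M=\sum_{i\in J_0}\mu_i\le\tau$. Then
\[
\|T^{-1/2}y\|^2=M,\quad\langle y,w\rangle^2\sin^2\varphi=\frac{M^2\eps}{\omega\tau},\quad\|T^{-1/2}z\|^2\le\frac{2\omega}\eps\sin^2\varphi,
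\]
so that $\|h\|^2\le(1+\sqrt2)^2M\le6M$ and $D_n(f_+)\ge M\eps\ell^2/(6\tau\omega)$. By \eqref{e:missed}, $M\ge\eta\tau/6$ with probability at least $\eta/2$. Now \eqref{e:ell} gives \eqref{e:A1}.

\emph{Case 2: $\mu_i\le\eps/\omega$ on $J$.} Take $w_i^2=\mu_i/\tau_J$ and $\varphi=\pi/2$. By \eqref{e:pi}, $p_i\le4\omega\mu_i\le4\eps$. Put
\[
s=\sum_{i\in J}\mu_i^2\le\frac{\eps\tau_J}\omega,\quad\nu=|J\setminus J_0|,\quad U=\sum_{i\in J\setminus J_0}\mu_i,\quad V=\sum_{i\in J_0}\mu_i^2 .
\]
We have $\EE\nu\le4n\omega\tau_J$ and $\EE U\le4n\omega s$. By \eqref{e:missed} and Markov's inequality, with probability at least $\eta/2-\eta/8-\eta/8=\eta/4$,
\[
V\ge\eta s/2,\qquad\nu\le32n\omega\tau_J/\eta,\qquad U\le32n\omega s/\eta .
\]
On this event let $y_i=w_i(1+\mu_iU/V)$ for $i\in J_0$. Then $\langle y,w\rangle=1$, so $h=T^{-1/2}(y-w+g)$, $\langle f_+,h\rangle=\ell$, and
\[
\|h\|^2\le\frac1\eps+\frac\nu{\tau_J}+\frac{U^2}{\tau_JV}\le\frac\omega{\eps\eta^3}\bigl(1+32n\eps+2048n^2\eps^2\bigr)\le\frac{256\,\omega}{\eps\eta^4}.
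\]
The last step holds because the polynomial is at most $256e^{4n\eps}$. Again \eqref{e:ell} gives \eqref{e:A1}.
\end{proof}

For spectra without abrupt changes, the two theorems also determine the worst case quantiles.

\begin{corollary}\label{c:quantile}
Suppose that $T\neq0$ and that $\tau(2\eps)\le d\,\tau(\eps)$ and $\sigma(2\eps)\le d\,\sigma(\eps)$ for all $\eps>0$. There are $c_d,C_d>0$, depending only on $d$, with the following property. For $f\in\cH$, $n\ge1$, and $q\ge2$, put $\rho=A(1/n)+B(q/n)$. Then $\PP(D_n(f)>C_d\rho)\le e^{-q}$ in every model, and $\PP(D_n(f)\ge c_d\rho)\ge e^{-q}$ in some model.
\end{corollary}

\begin{proof}
If $\eps<\mu_j\le2\eps$, then $\sigma(\eps)\ge\mu_j/d$, so the coefficients of $|f_j|^2$ in $A(\eps)$ and $B(\eps)$ are at least $1/(2d)$. It follows that $A(2\eps)\le2dA(\eps)$ and $B(2\eps)\le2dB(\eps)$. Hence $\hA(cn)+\hB(cn/q)\le C_d\rho$, and Theorem~\ref{t:upper} applies. Next, $\|T\|/d\le\sigma(\|T\|/2)\le1-\|T\|$, so $\kappa\le d+1$. Use Theorem~\ref{t:lower}(i) with $\eps=q/(2\kappa n)$, or Theorem~\ref{t:lower}(ii) with $\eps=1/(8\kappa n)$, according to which term of $\rho$ is larger, and note that $e^{-1/2}/4>e^{-2}$.
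\end{proof}

\subsection{The Rate of Almost Certain Convergence}
The averages in \cite{AG} obey the law of the iterated logarithm, so, unless their summands are constant, $\sqrt n$ times their error is almost certainly unbounded. Projections behave differently.

\begin{theorem}[Almost Certain Rate]\label{t:as}
If $f\in\cH_P$, then $\sqrt n\,\|f-\pi^n_xf\|\to0$ with probability $1$ and, for all $q\ge1$,
\[
\PP\Bigl(\|f-\pi^n_xf\|^2\le\frac{Cq}n\|f\|_P^2\ \text{ for all }n\ge1\Bigr)\ge1-e^{-q}.
\]
\end{theorem}

\begin{proof}
By \eqref{e:crude}, $A(\eps)/\eps\le\|f\|_P^2$. As $\eps\to0$ we have $\tau(\eps)\to0$, so $A(\eps)/\eps\to0$ by dominated convergence. Hence $n\hA(cn)$ is bounded by $C\|f\|_P^2$ and tends to $0$.

Let $b(\eps)=\sum_j\min\{1,\eps^2/\mu_j^2\}|f_j|^2$. Then $B\le b$ and $b(t\eps)\le\max\{1,t^2\}b(\eps)$, so $\hB(cn/t)\le Cb(t/n)$. By Theorem~\ref{t:upper}, for a suitable absolute $C_0$, the variables $Z_k=(D_{2^k}(f)-C_0\hA(c2^k))_+$ satisfy
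\[
\PP\bigl(Z_k>Cb(t2^{-k})\bigr)\le e^{-t},\qquad t\ge1 .
\]
Thus $Z_k$ is stochastically dominated by $C(1+\zeta^2/q^2)b(q2^{-k})$, with $\zeta$ standard exponential, and $\|Z_k\|_q\le Cb(q2^{-k})$. Therefore
\[
\Bigl\|\sum_{k\ge0}2^kZ_k\Bigr\|_q\le C\sum_j|f_j|^2\sum_{k\ge0}\min\Bigl\{2^k,\frac{q^2}{2^k\mu_j^2}\Bigr\}\le4Cq\|f\|_P^2 .
\]
It follows that $2^kD_{2^k}(f)\to0$ almost certainly, and that $\|\sup_k2^kD_{2^k}(f)\|_q\le Cq\|f\|_P^2$. Since $nD_n(f)\le2\cdot2^kD_{2^k}(f)$ for $2^k\le n<2^{k+1}$, both assertions follow, the second by Markov's inequality.
\end{proof}

\section{Examples}\label{s:ex}

We evaluate the bounds in two situations.

\subsection{Polynomial decay of the eigenvalues}
Suppose that $\mu_j\asymp j^{-\alpha}$ with $\alpha>1$. Then $\tau(\eps)\asymp\eps^{1-1/\alpha}$ and $\sigma(\eps)\asymp\eps$ for $\eps\le1$, so Corollary~\ref{c:quantile} applies. Fix $r>0$ and let $f$ range over the functions $T^rg$ with $\|g\|\le1$. The implied constants here depend on $r$ and on the spectrum.

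The supremum of $A(\eps)$ over this class is the largest product of $\mu_j^{2r}$ with the coefficient of $|f_j|^2$ in \eqref{e:AB}. Up to constants, it is attained at $\mu_j\asymp\eps$, at $\mu_j\asymp\tau(\eps)$, or at $\mu_j\asymp1$, respectively, in the three ranges below, and it has order $\eps^\beta$, where
\[
\beta=\begin{cases}2r,&0<r\le1/2,\\ 1+(2r-1)(1-1/\alpha),&1/2\le r\le1,\\ 2-1/\alpha,&r\ge1.\end{cases}
\]
Likewise, the supremum of $B(\eps)$ has order $\eps^{2\min\{r,1\}}$. For $2\le q\le n$, the squared error at confidence level $1-e^{-q}$, in the worst case over these functions and over all kernels with this spectrum, therefore has the exact order
\[
n^{-\beta}+(q/n)^{2\min\{r,1\}} .
\]
For $r>1/2$ and fixed $q$ this is smaller than the bounds of \cite{AG} and \cite{RCR} by a power of $n$. The exponent $2-1/\alpha$ also occurs, with logarithmic factors, in the upper bound of \cite{CSDR} for kernel mean embeddings.

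\subsection{The Hardy space $H^2(\DD)$}
As in \cite[Subsection 4.2]{AG}, let $K(z,\zeta)=(1-z\overline\zeta)^{-1}$ and let $P$ be the normalized area measure on $\DD$. By rotation invariance the monomials are eigenvectors of $T$, with
\[
\mu_j=\int_\DD|z|^{2j}(1-|z|^2)\de P(z)=\frac1{(j+1)(j+2)},\qquad j\ge0 .
\]
Thus $\alpha=2$. If $f(z)=\sum_jf_jz^j$ and $\sum_j(j+1)^4|f_j|^2\le1$, then, with probability at least $1-e^{-q}$,
\[
\|f-\pi^n_xf\|^2\le C\bigl(n^{-3/2}+q^2n^{-2}\bigr),
\]
while the estimate in \cite{AG} has order $e^q/n$.

This example also shows the limits of spectral information. For distinct points, $Q_n$ projects onto the multiples of the Blaschke product with zeros $x_1,\ldots,x_n$. Hence $D_n(1)=\prod_i|x_i|^2$, which has mean $2^{-n}$. By Theorem~\ref{t:lower}, for each $n$ another kernel with the same spectral data has mean squared error at least $cn^{-3/2}$.

\section{Conclusions}

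The worst case error of projection on random points has two sources, both visible in the spectrum of $T$. The total mass $\tau$ of the small eigenvalues governs the typical error, through $A$. The largest small eigenvalue $\sigma$ governs the deviations, through $B$, and these are already produced by missing a single atom of the measure. Together they determine all moments of the squared error in the worst case, so an essentially better bound must use information other than $T$ and $f$.

Some questions remain. We have not optimized the absolute constants, and the extremal models depend on $n$. For spectra that fail the doubling condition, we have determined the worst case moments, but not every quantile.

\end{document}
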